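\documentclass{amsart}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\newcommand{\LI}[1]{{}_{a}I_{t}^{#1}}
\newcommand{\RI}[1]{{}_{t}I_{b}^{#1}}
\newcommand{\CD}[1]{{}^{C}_{a}D_{t}^{#1}}
\newcommand{\RD}[1]{{}_{t}D_{b}^{#1}}
\newcommand{\Lip}{\mathrm{Lip}}

\begin{document}

\title[The fundamental lemma for variable order]{A sharp criterion for the
fundamental lemma of the variable order variational calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the fundamental lemma of the calculus of variations when the test
function is replaced by its Riemann--Liouville integral of variable order
$\beta(t)\in(\frac1n,1)$. Let $\omega$ be a modulus of continuity. If
$\int_0^{1/2}\frac{\ln(1/\omega(r))}{r\ln^2r}\,dr=\infty$, then the lemma holds
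for every measurable order and every integrable function whose $L_1$ modulus of
continuity is $O(\omega)$. If the integral converges, then the lemma fails for
some continuous order and some function with uniform modulus $\omega$.
\end{abstract}

\maketitle


\section{Introduction}

Integrals and derivatives whose order is a function were introduced by Samko and
Ross \cite{SR}. Odzijewicz, Malinowska and Torres \cite{OMT} built a calculus of
variations on these operators. For integrals whose order takes values in
$(\frac1n,1)$, with no smoothness required of it, they proved boundedness in
$L_1$, formulas of integration by parts, and an Euler--Lagrange equation. Their
first example is a functional $\int_a^bF(t,\LI{\beta(\cdot)}y(t))\,dt$ with an
order $\beta=\beta(t)$. For such functionals their equation reads
\begin{equation}\label{eq:EL}
\RI{\beta(\cdot)}g(t)=0,\qquad
g(t)=\partial_2F\bigl(t,\LI{\beta(\cdot)}y(t)\bigr),
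\end{equation}
and they find a solution by making $g$ vanish. When the order is constant,
\eqref{eq:EL} is equivalent to $g=0$. We ask how far their necessary condition
can be improved in this way when the order varies. This is the question whether
a function orthogonal to all the integrals $\LI{\beta(\cdot)}\eta$ must be zero,
that is, whether the fundamental lemma holds.

Fractional fundamental lemmas of constant order are proved in \cite{BI,LT}. For
measurable orders, Lifshits and Linde \cite{LL} studied boundedness and
compactness of the left integral. Inversion is harder, because the derivative of
variable order does not invert the integral \cite{Samko}. The closest result
known to us is due to Zheng \cite[Theorem~3.1]{Zheng}. It gives uniqueness of
continuous solutions of the Abel equation \eqref{eq:EL} when $\beta\in C^1$. In
the related uniqueness problem for stable-like processes, Bass \cite{Bass}
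assumes that the order is Dini continuous.

Here we ask for regularity of $g$ and none of the order, and we find exactly how
much is needed. Suppose that the $L_1$ modulus of continuity of $g$ is
$O(\omega)$, where
\begin{equation}\label{eq:log}
\int_0^{1/2}\frac{\ln(1/\omega(r))}{r\ln^2r}\,dr=+\infty .
\end{equation}
Then the fundamental lemma holds for every measurable $\beta(t)\in(\frac1n,1)$.
This covers functions $g$ of bounded variation and H\"older functions of any
exponent. Conversely, for every modulus $\omega$ that violates \eqref{eq:log} we
construct a continuous order, as close to a constant as we wish, and a nonzero
solution $g$ of \eqref{eq:EL} with uniform modulus $\omega$. For instance, the
modulus
\[
\omega(r)=r^{(\ln\ln(1/r))^{-p}},\qquad p>0,
\]
is sufficient if and only if $p\le1$. In the variable $\ln(1/r)$, condition
\eqref{eq:log} is the logarithmic integral of the theory of quasianalytic classes
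\cite{Koosis}. We treat orders that depend on $t$ only, and make no claim about
the general orders $\beta(t,\tau)$ of \cite{OMT}.

Definitions are collected in \S\ref{sec:prelim}. In \S\ref{sec:main} we prove an
a priori estimate and the fundamental lemma (Theorems~\ref{thm:est} and
\ref{thm:fund}), construct the counterexample (Theorem~\ref{thm:counter}), and
deduce the criterion and the pointwise Euler--Lagrange equation
(Theorems~\ref{thm:crit} and \ref{thm:EL}). Two examples follow in
\S\ref{sec:ex}.


\section{Preliminaries}\label{sec:prelim}

We use the operators of \cite{OMT} with an order that depends on its first
argument only. All functions are real and measurable, and $n\ge2$ is an integer.

\begin{defn}[Integrals of variable order]
For a bounded positive function $\beta$ on $[a,b]$, put
\[
\LI{\beta(\cdot)}f(t)=\int_a^t\frac{(t-\tau)^{\beta(t)-1}}{\Gamma(\beta(t))}f(\tau)\,d\tau,
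\qquad
\RI{\beta(\cdot)}g(t)=\int_t^b\frac{(\tau-t)^{\beta(\tau)-1}}{\Gamma(\beta(\tau))}g(\tau)\,d\tau .
\]
\end{defn}

\begin{defn}[Derivatives of variable order]
For $0<\alpha(t)<1$, the left Caputo derivative and the right Riemann--Liouville
derivative are
\[
\CD{\alpha(\cdot)}y=\LI{1-\alpha(\cdot)}y',\qquad
\RD{\alpha(\cdot)}g=-\frac{d}{dt}\RI{1-\alpha(\cdot)}g ,
\]
provided that $y$, respectively $\RI{1-\alpha(\cdot)}g$, belongs to $AC[a,b]$.
\end{defn}

\begin{defn}[$L_1$ modulus of continuity]
For $g\in L_1[a,b]$ and $r>0$, put
\[
\omega_1(g,r)=\sup_{0<u\le\min(r,b-a)}\int_a^{b-u}|g(t+u)-g(t)|\,dt .
\]
\end{defn}

This modulus is nondecreasing, subadditive and at most $2\|g\|_{L_1}$. In
\eqref{eq:log} we read $\ln(1/0)$ as $+\infty$.

By Tonelli's theorem the right integral maps $L_1[a,b]$ into itself. If
$\inf\beta>0$, it maps bounded functions to continuous functions that vanish at
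$b$. For a constant $c>0$, the beta integral gives
\begin{equation}\label{eq:semi}
\RI{c}\,\RI{\beta(\cdot)}g=\RI{\beta(\cdot)+c}g ,
\end{equation}
and $\RI{c}$ is injective on $L_1[a,b]$ (see \cite{SKM}).

The next formula is stated in \cite{OMT} for continuous functions. The same
application of Fubini's theorem, with the $L_1$ bound of
\cite[Theorem~3.1]{OMT}, gives the version below.

\begin{thm}[cf.\ {\cite[Theorem~3.2]{OMT}}]
Let $\frac1n<\beta(t)<1$. If one of $f,g$ is integrable and the other is
bounded, then
\begin{equation}\label{eq:ibp}
\int_a^bg(t)\,\LI{\beta(\cdot)}f(t)\,dt=\int_a^bf(t)\,\RI{\beta(\cdot)}g(t)\,dt .
\end{equation}
\end{thm}


\section{Main results}\label{sec:main}

The sufficiency of \eqref{eq:log} is proved in \S\ref{sub:suff}, and its
necessity in \S\ref{sub:nec}. These two parts are independent. They are combined
in \S\ref{sub:var} and applied to variational problems.

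\subsection{The fundamental lemma}\label{sub:suff}

We first bound a function by its right derivative. The proof uses a doubling of
variables, in the manner of Kruzhkov \cite{Kruzhkov}, with a kernel that
satisfies an exact identity under changes of scale. The resulting differential
inequality is integrated as in Herbst's argument (see \cite{Ledoux}).

\begin{thm}\label{thm:est}
Let $0<\alpha_0\le\alpha(t)<1$ and $g\in L_1[a,b]$. Assume that
$\omega_1(g,\cdot)$ satisfies \eqref{eq:log} and that $\RI{1-\alpha(\cdot)}g$
agrees almost everywhere with a function $w\in AC[a,b]$. Then
\begin{equation}\label{eq:est}
\int_a^b\frac{(t-a)^{-\alpha(t)}}{\Gamma(1-\alpha(t))}\,|g(t)|\,dt
\le|w(b)|+\int_a^b\bigl|\RD{\alpha(\cdot)}g(t)\bigr|\,dt .
\end{equation}
\end{thm}

\begin{proof}
Extend $w$ by zero beyond $b$. The right-hand side of \eqref{eq:est} is the
total variation $V$ of $w$ on $[a,\infty)$. Suppose that the left-hand side is
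larger than $V$.

Fix $\psi\in C_c^\infty(1,2)$ with $\psi\ge0$ and $\int\psi=1$. For
$c\in[\alpha_0,1)$ put
\[
\Psi(v,c)=\int_{-\infty}^v\frac{(v-s)^{-c}}{\Gamma(1-c)}\psi(s)\,ds .
\]
This function is smooth in $v$, with bounds uniform in $c$. It vanishes for
$v\le1$, and $0\le\Psi(v,c)\le Cv^{-\alpha_0}$ for $v\ge1$. For $\ell>0$ and
$r=e^{-\ell}$, define
\[
k_\ell(u,c)=e^{\ell c}\,\Psi(e^\ell u,c),\qquad
m_\ell(u,c)=\frac{k_\ell(u,c)}{u}.
\]
Thus $k_\ell(\cdot,c)$ is the convolution of $u_+^{-c}/\Gamma(1-c)$ with
$r^{-1}\psi(\cdot/r)$. Differentiation gives
\begin{equation}\label{eq:scale}
\partial_\ell m_\ell=c\,m_\ell+\partial_uk_\ell .
\end{equation}
Put $\sigma(t)=\operatorname{sgn}g(t)$ and
$\vartheta(t,\tau)=|g(\tau)|-\sigma(t)g(\tau)$, so that
\[
0\le\vartheta(t,\tau)\le2|g(\tau)-g(t)| .
\]
Let $\mu_\ell$ be the positive measure on $[a,b]^2$ with density
$\vartheta(t,\tau)\,m_\ell(\tau-t,\alpha(\tau))$, and let $\Delta(\ell)$ be its
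mass. By Fubini's theorem,
\[
w_\ell(t):=\int_a^bg(\tau)k_\ell(\tau-t,\alpha(\tau))\,d\tau
=\int w(t+rv)\psi(v)\,dv\qquad(t\ge a),
\]
so $\int_a^b|w_\ell'|\,dt\le V$. From \eqref{eq:scale},
\[
\Delta'(\ell)=\int\alpha(\tau)\,d\mu_\ell
+\int_a^b|g(\tau)|\,k_\ell(\tau-a,\alpha(\tau))\,d\tau
+\int_a^b\sigma(t)w_\ell'(t)\,dt .
\]
By Fatou's lemma and our supposition, the middle term exceeds $V$ for all large
$\ell$. Hence, for all large $\ell$,
\[
\Delta'(\ell)>\int\alpha(\tau)\,d\mu_\ell\ge0 ,
\]
and in particular $\Delta(\ell)>0$ eventually. Write $\Phi=\ln\Delta$, and let
$\bar\alpha(\ell)$ be the mean of $\alpha(\tau)$ with respect to
$\mu_\ell/\Delta(\ell)$. Then $\Phi'\ge\bar\alpha$.

For $u\ge r$ we have
\[
\omega_1(g,u)\le\min\Bigl\{\frac{2u}{r}\,\omega_1(g,r),\,2\|g\|_{L_1}\Bigr\}
\le C\Bigl(\frac ur\Bigr)^{\alpha_0/2}\omega_1(g,r)^{\alpha_0/2}.
\]
Jensen's inequality now gives
\[
\Delta(\ell)\,e^{-\ell\bar\alpha(\ell)}
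\le\int e^{-\ell\alpha(\tau)}\,d\mu_\ell
\le C\int_r^\infty\omega_1(g,u)\Bigl(\frac ru\Bigr)^{\alpha_0}\frac{du}{u}
\le C\,\omega_1(g,r)^{\alpha_0/2}.
\]
Taking logarithms and using $\Phi'\ge\bar\alpha$, we obtain
\[
\Bigl(\frac{\Phi}{\ell}\Bigr)'=\frac{\ell\Phi'-\Phi}{\ell^2}
\ge\frac{\alpha_0}{2}\cdot\frac{\ln\bigl(1/\omega_1(g,e^{-\ell})\bigr)}{\ell^2}
-\frac{C}{\ell^2}.
\]
By \eqref{eq:log}, $\Phi(\ell)/\ell\to+\infty$. On the other hand,
$\int_0^\infty m_\ell(u,c)\,du\le Ce^{\ell}$, so
$\Delta(\ell)\le Ce^\ell\|g\|_{L_1}$. This is a contradiction.
\end{proof}

Under the hypothesis on the order made in \cite{OMT}, the estimate gives the
fundamental lemma.

\begin{thm}\label{thm:fund}
Let $\frac1n<\beta(t)<1$, and let $g\in L_1[a,b]$ be such that
$\omega_1(g,\cdot)$ satisfies \eqref{eq:log}. If
\begin{equation}\label{eq:orth}
\int_a^bg(t)\,\LI{\beta(\cdot)}\eta(t)\,dt=0
\quad\text{for all }\eta\in C_c^\infty(a,b),
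\end{equation}
then $g=0$ almost everywhere.
\end{thm}

\begin{proof}
By \eqref{eq:ibp}, $\RI{\beta(\cdot)}g=0$. By \eqref{eq:semi} and the
injectivity of $\RI{1/(2n)}$, also $\RI{\beta(\cdot)-1/(2n)}g=0$. Apply
Theorem~\ref{thm:est} with $\alpha=1-\beta+\frac1{2n}$ and $w=0$.
\end{proof}

\subsection{A counterexample for every other modulus}\label{sub:nec}

Condition \eqref{eq:log} cannot be relaxed, even if the order is continuous and
the modulus is measured in the uniform norm.

\begin{thm}\label{thm:counter}
Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(0+)=0$, and
suppose that \eqref{eq:log} fails. Let $0<\beta_1<\beta_2<1$. Then there are a
continuous order $\beta:[a,b]\to[\beta_1,\beta_2]$ and a function $g\not\equiv0$
such that
\[
|g(t)-g(\tau)|\le\omega(|t-\tau|)\quad(t\ne\tau),\qquad
\RI{\beta(\cdot)}g=0\quad\text{on }[a,b].
\]
\end{thm}

The order will be constant except for sparse trapezoidal dips. The bottom of
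each dip carries the dips of the next generation. A solution of the homogeneous
equation on the bottom is amplified when it is continued up the slope. Read from
coarse scales to fine ones, the solution therefore decays towards a Cantor set,
at a rate fixed by the depths of the dips. These depths have a finite sum
because \eqref{eq:log} fails.

We reverse the direction of time. For bounded functions $\gamma$ and $f$ with
$\inf\gamma>-1$, put
\[
K_\gamma f(x)=\int_0^x\frac{(x-s)^{\gamma(s)}}{\Gamma(1+\gamma(s))}f(s)\,ds .
\]
Thus $K_0f$ is the primitive of $f$. A function given on an interval is extended
by zero, and $\|E\|_{\Lip(I)}$ denotes the larger of $\sup_I|E|$ and the
Lipschitz constant of $E$ on $I$. We use three rules.

\emph{Shift.} By \eqref{eq:semi}, an identity $\sum_jK_{\gamma_j}f_j=0$ on
$[0,X]$ is preserved when one constant is added to all the $\gamma_j$, provided
that their infima stay above $-1$.

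\emph{Dilation.} Let $\gamma(x_0+Rs)=\kappa(s)$ and
$f(x_0+Rs)=R^{-\kappa(s)}G(s)$. Then $K_\gamma f(x_0+Rx)=R\,K_\kappa G(x)$. We
call $f$ the \emph{copy} of $G$ at $x_0$.

\emph{Continuation.} If $f$ vanishes beyond $X$, define for $x>X$
\begin{equation}\label{eq:T}
T_\gamma f(x)=-\frac{d}{dx}K_\gamma f(x)
=\int_0^X\frac{-\gamma(s)\,(x-s)^{\gamma(s)-1}}{\Gamma(1+\gamma(s))}f(s)\,ds .
\end{equation}
If $T_\gamma f$ is bounded, then $K_\gamma f+K_0T_\gamma f$ is constant on
$[X,\infty)$.

For a linear order the equation can be solved explicitly. The formula is a case
of Lagrange inversion, of the kind known in probability as Kendall's identity
\cite{Kendall}.

\begin{lem}\label{lem:lin}
Let $\gamma(s)=\lambda s$ with $|\lambda|\le\frac14$, and let $E$ be Lipschitz
on $[0,1]$. There is a function $G$ with $K_\gamma G=K_0E$ on $[0,1]$ and
$\sup|G-E|\le C|\lambda|\,\|E\|_{\Lip[0,1]}$, where $C$ is absolute.
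\end{lem}

\begin{proof}
Put
\[
G(s)=\frac1s\int_0^s\frac{(s-z)^{-\lambda s}}{\Gamma(1-\lambda s)}\,(zE(z))'\,dz .
\]
For $\lambda=0$ this is $E$. The estimate follows from
\[
\Bigl|\frac{u^{-\lambda s}}{\Gamma(1-\lambda s)}-1\Bigr|
\le C|\lambda|s\,u^{-1/4}(1+|\ln u|)\qquad(0<u\le1).
\]
Approximate $E$ uniformly by polynomials whose derivatives converge to $E'$
boundedly almost everywhere. It then suffices to prove the identity for
$E(z)=z^m$. Since $K_\gamma G(x)$ is analytic in $\lambda$ for
$|\lambda|<\frac12$, we may also assume that $\lambda>0$.

Let $\varphi(p)=p+\lambda\ln p$, and let $H$ be the boundary of
$\Omega=\{|p|>1,\ |\arg p|<3\pi/4\}$, oriented upwards. Hankel's formula and an
integration by parts give
\[
G(s)=\frac{(m+1)!\,s^{m-\lambda s}}{\Gamma(m+2-\lambda s)}
=\frac{m!}{2\pi i}\int_He^{s\varphi(p)}\varphi'(p)\,p^{-m-1}\,dp .
\]
We use this expression for all $s>0$. On $H$ we have
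$\operatorname{Re}\varphi(p)\le C-|p|/2$. So for large real $p_0$,
\[
\int_0^\infty e^{-s\varphi(p_0)}G(s)\,ds
=\frac{m!}{2\pi i}\int_H\frac{\varphi'(p)\,p^{-m-1}}{\varphi(p_0)-\varphi(p)}\,dp
=m!\,p_0^{-m-1}.
\]
Indeed, the integrand is $O(|p|^{-2})$, and $p_0$ is its only pole in $\Omega$,
because $\operatorname{Im}\varphi(p)$ has the sign of $\operatorname{Im}p$ and
$\varphi$ increases on the positive axis. The Laplace transform of $K_\gamma G$
at $p_0$ is $p_0^{-1}$ times this integral. It therefore equals the Laplace
transform of $K_0E$.
\end{proof}

We now define the order. We may assume that $\omega\le1$. The function
$h(\ell)=-\ln\omega((b-a)e^{-\ell})$ is nonnegative and nondecreasing, and
$\int_1^\infty h(\ell)\ell^{-2}\,d\ell<\infty$. In particular,
$h(\ell)=o(\ell)$. For a large number $\ell_0$, put
\[
\ell_k=2^k\ell_0,\qquad R_k=e^{-\ell_k},\qquad
\delta_k=\frac{2h(32\ell_k)+\sqrt{\ell_k}}{\ell_k},\qquad
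\varepsilon=\sum_{k\ge0}\delta_k .
\]
Since
$h(32\ell_k)/\ell_k\le64\int_{32\ell_k}^{64\ell_k}h(\ell)\ell^{-2}\,d\ell$, we
have $\varepsilon\to0$ as $\ell_0\to\infty$. Also
$R_k^{\delta_k}\le e^{-\sqrt{\ell_k}}$.

The \emph{windows} of level $k$ are the intervals
\[
[x_i,x_i+3R_k],\qquad x_i=\tfrac13+iR_k\ell_k^4,\qquad
0\le i<M_k=\lfloor(4R_k\ell_k^4)^{-1}\rfloor .
\]
They lie in $[\frac13,\frac23]$. The middle third of a window is its
\emph{core}.

Fix a depth $N$. We define functions $\gamma_k$ and weights $\rho_k$ on $[0,1]$
by downward induction, starting from $\gamma_N=0$ and $\rho_N=1$. For $k<N$, let
$\gamma_k=0$ outside the windows of level $k$. On each window let
$\gamma_k(x_i+R_ks)=\kappa_k(s)$, where
\[
\kappa_k(s)=
\begin{cases}
-\delta_ks, & 0\le s\le1,\\
-\delta_k+\gamma_{k+1}(s-1), & 1\le s\le2,\\
-\delta_k(3-s), & 2\le s\le3.
\end{cases}
\]
Let $\rho_k=1$ outside the cores, and let
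$\rho_k(x_i+R_ks)=R_k^{\delta_k/2}\rho_{k+1}(s-1)$ for $1\le s\le2$. Each
$\gamma_k$ is continuous, takes values in $[-\varepsilon,0]$, and vanishes
outside $[\frac13,\frac23]$. We write $[f]_k=\sup|f|/\rho_k$, so that
$\sup|f|\le[f]_k$.

In the next two lemmas, $C$ and $C_0$ are absolute constants, and $\ell_0$ is
large, independently of $k$ and $N$. In their proofs we drop the index $k$ from
$\ell,R,\delta,M,\kappa$, and we let $W$ be the union of the windows of level
$k$.

A function $U$ on $(3,\infty)$ is a \emph{tail of size $B$} if $|U(x)|\le B/x$
for $x>3$ and $|U'(x)|\le B/x$ for $x\ge4$. If the $U_j$ are tails of size $B$,
then the sum $S(x)=\sum_jU_j((x-x_j)/R)$ satisfies
\begin{equation}\label{eq:sum}
\sup|S|\le CB,\qquad \|S(x_i+R\,\cdot)\|_{\Lip[0,3]}\le CB\ell^{-3}.
\end{equation}
To see this, note that only the indices $j<i$ contribute on the $i$th window,
and that $\sum_{j<i}\bigl((i-j)\ell^4\bigr)^{-1}\le2\ell^{-3}$. Between windows,
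the nearest preceding window adds at most $B$.

We first solve the inhomogeneous equation.

\begin{lem}\label{lem:solve}
There is a constant $C_0$ with the following property for $0\le k\le N$. If
$|e|\le1$ on $[0,1]$ and $e$ is $R_k^{-1}$-Lipschitz on each window of level
$k$, then there is a function $f$ with $K_{\gamma_k}f=K_0e$ on $[0,1]$ and
$[f]_k\le C_0$.
\end{lem}

\begin{proof}
For $k=N$ take $f=e$. Assume the assertion for $k+1$. The constants $C$ below do
not depend on $C_0$, as long as $\varepsilon C_0\le1$.

Consider one window. Given $E$ with $\|E\|_{\Lip[0,3]}\le2$, we solve
$K_\kappa G=K_0E$ on $[0,3]$. Equivalently, we solve
$K_{\kappa+\delta}G=K_\delta E$.

On $[0,1]$, Lemma~\ref{lem:lin} gives a solution $G_1$ with $|G_1|\le C$. Then
$K_\delta E-K_{\kappa+\delta}G_1=K_0E_1$ on $[0,3]$, where
\[
E_1=(K_\delta E)'+T_{\kappa+\delta}G_1\quad\text{on }(1,3].
\]
For $s<1<x$ we have $0\le\kappa(s)+\delta\le\delta(x-s)$. Hence $|E_1|\le C$,
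and $\|E_1\|_{\Lip[4/3,3]}\le C$.

On $[1,2]$ the function $\kappa+\delta$ is a translate of $\gamma_{k+1}$. The
induction hypothesis gives $G_2$ on $[1,2]$ with
$K_{\kappa+\delta}G_2=K_0E_1$ on $[0,2]$ and
$[G_2(1+\cdot)]_{k+1}\le CC_0$. Then $K_0E_1-K_{\kappa+\delta}G_2=K_0E_2$ on
$[0,3]$, where
\[
E_2=E_1+T_{\kappa+\delta}G_2\quad\text{on }(2,3].
\]
Only $s\in[\frac43,\frac53]$ contributes to the last term, so
$\|E_2\|_{\Lip[2,3]}\le C(1+\varepsilon C_0)\le C$.

On $[2,3]$ we have $\kappa(s)+\delta=\delta(s-2)$. Lemma~\ref{lem:lin} gives
$G_3$ on $[2,3]$ with $K_{\kappa+\delta}G_3=K_0E_2$ on $[0,3]$ and $|G_3|\le C$.

The function $G=G_1+G_2+G_3$ is the required solution. We have
$|\kappa|\le\varepsilon$, and $|\kappa(s)|\le\delta(x-s)$ for $2\le s\le3<x$.
So \eqref{eq:T} shows that $U=T_\kappa G$ is a tail of size
$C(1+\varepsilon C_0)\le C$. By continuation,
\begin{equation}\label{eq:window}
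K_\kappa G+K_0U=K_0E\quad\text{on }[0,\infty).
\end{equation}

Now treat the windows from left to right. On the $i$th window take
$E(s)=(e+S)(x_i+Rs)$, where $S$ is the sum of the tails $U_j$ as in
\eqref{eq:sum}. This involves only the tails of earlier windows, and
$\|E\|_{\Lip[0,3]}\le1+C\ell^{-3}\le2$. Let $f$ be the copy of the corresponding
$G$ on each window, and let $f=e+S$ outside $W$. Dilating the identities
\eqref{eq:window} and adding them gives
\[
K_{\gamma_k}(f1_W)+K_0S=K_0\bigl((e+S)1_W\bigr).
\]
As $\gamma_k=0$ outside $W$, it follows that $K_{\gamma_k}f=K_0e$ on $[0,1]$.

Outside the cores $|f|\le C$, and we take this constant as $C_0$. On the cores
$R^{-\kappa}\le R^\delta$, so $|f|\le CC_0R^{\delta/2}\rho_k\le C_0\rho_k$ when
$\ell_0$ is large.
\end{proof}

Next we solve the homogeneous equation, up to a source $v$ at the finest scale.
The source will disappear as $N\to\infty$. Put $\gamma_k^*=\gamma_k-\delta_N$.

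\begin{lem}\label{lem:null}
For $0\le k\le N$ there are functions $f$ and $v$ on $[0,1]$, with $v$ supported
in a subset of $[\frac13,\frac23]$ of measure at most $3^{k-N}$, such that
\begin{enumerate}
\item[(a)] $K_{\gamma_k}f+K_{\gamma_k^*}v=0$ on $[0,1]$;
\item[(b)] $[f]_k+[v]_k\le\ell_k^7$;
\item[(c)] $\int_0^1\bigl(|\gamma_kf|+|\gamma_k^*v|\bigr)\,ds=1$, and
$T_{\gamma_k}f+T_{\gamma_k^*}v\ge\frac14$ on $(1,2]$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $x\in(1,2]$, $s\in[\frac13,\frac23]$ and $c\in[-\varepsilon,0]$. For small
$\varepsilon$,
\begin{equation}\label{eq:kernel}
\frac12\le\frac{(x-s)^{c-1}}{\Gamma(1+c)}\le4 .
\end{equation}
For $k=N$, fix a smooth probability density $\zeta$ supported in
$[\frac13,\frac23]$. Take $v=\zeta/\delta_N$ and $f=-(K_{-\delta_N}v)'$. Then
(a)--(c) hold, because $1/\delta_N\le\sqrt{\ell_N}$.

Assume the assertion for $k+1$, and translate the two functions to $[1,2]$. Call
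them $G_2$ and $Q$, and put $\kappa^*=\kappa-\delta_N$. On $(2,\infty)$ let
\[
E=T_{\kappa+\delta}G_2+T_{\kappa^*+\delta}Q .
\]
By (c) and \eqref{eq:T},
\begin{equation}\label{eq:E}
E\ge\tfrac14\ \text{ on }(2,3],\qquad
|E^{(j)}(x)|\le Cx^{-1-j}\quad(x>2,\ j=0,1,2).
\end{equation}
By (a), continuation and a shift,
\begin{equation}\label{eq:cancel}
K_\kappa G_2+K_{\kappa^*}Q=-K_{-\delta}E\quad\text{on }[0,\infty).
\end{equation}
Lemma~\ref{lem:lin} gives $G_3$ on $[2,3]$ with $K_\kappa G_3=K_{-\delta}E$ on
$[0,3]$ and $\frac18\le G_3\le C$. Put $G=G_2+G_3$. Then
\begin{equation}\label{eq:window0}
K_\kappa G+K_{\kappa^*}Q+K_0U=0\quad\text{on }[0,\infty),
\end{equation}
where, by \eqref{eq:cancel}, $U=(K_{-\delta}E)'+T_\kappa G_3$ on $(3,\infty)$.

We claim that $U$ is a tail of size $C$. It is important that this bound does
not involve $\sup|G_2|$. The term $T_\kappa G_3$ is estimated as in
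Lemma~\ref{lem:solve}. For the other term, and any $z\in(2,x)$,
\[
\Gamma(1-\delta)\,(K_{-\delta}E)'(x)
=-\delta\int_2^z\frac{E(s)\,ds}{(x-s)^{1+\delta}}
+\frac{E(z)}{(x-z)^{\delta}}
+\int_z^x\frac{E'(s)\,ds}{(x-s)^{\delta}} .
\]
Take $z=1+x/2$. By \eqref{eq:E}, this expression is at most
$C(1+\delta\ln x)x^{-1-\delta}\le C/x$ in absolute value. If we first
differentiate with $z$ fixed, the same choice of $z$ bounds the derivative by
$C/x^2$. This proves the claim.

Place copies of $G$ and $Q$, with the orders $\kappa$ and $\kappa^*$, on every
window. Call their sums $f_1$ and $v_1$. Let $S$ be as in \eqref{eq:sum}, with
$U_j=U$ for all $j$. By \eqref{eq:window0},
\[
K_{\gamma_k}f_1+K_{\gamma_k^*}v_1+K_0S=0 .
\]
By \eqref{eq:sum} and Lemma~\ref{lem:solve}, there is a function $f_2$ with
$K_{\gamma_k}f_2=K_0(S1_W)$ on $[0,1]$ and $[f_2]_k\le C\ell^{-3}$. Put
\[
\tilde f=f_1+f_2+S1_{[0,1]\setminus W}.
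\]
The pair $(\tilde f,v_1)$ satisfies (a), the support of $v_1$ has the required
size, and
\[
[\tilde f]_k+[v_1]_k\le C+R^{\delta/2}(2\ell)^7\le C .
\]

It remains to normalize. The copies of $G_3$ are positive. Their contribution to
$\int|\gamma_k|\tilde f$ is
\[
m_+\ge\frac{MR}{8}\int_0^1\delta u\,e^{-\delta\ell u}\,du
\ge\frac{MR}{32\ell^2},
\]
where we used $\delta\ell\ge1$ and $\delta\le1$. Let $m_-$ be the total
contribution, in absolute value, of $f_2$ and of the copies of $G_2$ and $Q$ to
\[
m=\int_0^1\bigl(|\gamma_k\tilde f|+|\gamma_k^*v_1|\bigr)\,ds .
\]
Then
\[
m_-\le CMR\bigl(\ell^{-3}+R^\delta(2\ell)^7\bigr)\le\frac{m_+}{20},
\qquad |m-m_+|\le m_- .
\]
By \eqref{eq:kernel}, on $(1,2]$ we have
\[
T_{\gamma_k}\tilde f+T_{\gamma_k^*}v_1\ge\frac{m_+}{2}-4m_-\ge\frac m4 .
\]
Finally, $MR\ge\frac18\ell^{-4}$, so $m\ge\ell^{-6}/C$. Thus $f=\tilde f/m$ and
$v=v_1/m$ satisfy (a)--(c).
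\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Fix $\ell_0$ so large that the two lemmas hold and
$\varepsilon\le\min\{\frac14,\beta_2-\beta_1\}$. From now on, $C$ may depend on
all the data.

Write $\gamma^{(N)}$ for the function $\gamma_0$ of depth $N$. Since
$|\gamma^{(N+1)}-\gamma^{(N)}|\le\delta_N$, these functions converge uniformly
to a continuous function $\gamma:[0,1]\to[-\varepsilon,0]$. Let $Z_1$ be the
union of the cores of level $0$. Obtain $Z_{k+1}$ from $Z_k$ by replacing each
component with an affine image of the cores of level $k$. The components of
$Z_k$ have length $r_k=R_0\cdots R_{k-1}$, and $Z=\bigcap_kZ_k$ is a closed null
set.

Apply Lemma~\ref{lem:null} with $k=0$ and let $N\to\infty$. The functions $v$
tend to zero in $L_1$. A subsequence of the functions $f$ converges weak-$*$ in
$L_\infty$, and we denote its limit again by $f$. Then $K_\gamma f=0$ on
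$[0,1]$, and $T_\gamma f(2)\ge\frac14$, so $f\ne0$. By (b),
\begin{equation}\label{eq:decay}
|f|\le CR_{k-1}^{\delta_{k-1}/2}\le Ce^{-h(8\ell_{k+1})}
\quad\text{almost everywhere on }Z_k .
\end{equation}

We now estimate the modulus of continuity of $f$. The function $\gamma^{(k)}$ is
$r_k^{-1}$-Lipschitz. It agrees with $\gamma$ outside the middle thirds of the
components of $Z_k$. Therefore
\begin{equation}\label{eq:lip}
|\gamma(s)-\gamma(x)|\le C|s-x|/r_k\quad\text{for all }s,
\quad\text{if }\operatorname{dist}(x,[0,1]\setminus Z_k)\le r_k/6 .
\end{equation}
Fix $x\in(0,1)\setminus Z$ and put $d(s)=\gamma(s)-\gamma(x)$. By a shift,
$K_df=0$ on $[0,1]$. If $x$ is a Lebesgue point of $f$, take the right
derivative of this identity at $x$. This is justified by \eqref{eq:lip} and
dominated convergence, and it gives
\begin{equation}\label{eq:second}
f(x)=-\int_0^x\mathcal R\bigl(x-s,\gamma(s)-\gamma(x)\bigr)f(s)\,ds,
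\qquad \mathcal R(z,c)=\frac{c\,z^{c-1}}{\Gamma(1+c)} .
\end{equation}
Such equations of the second kind are also the basis of \cite{Zheng}. Redefine
$f$ on a null set, so that \eqref{eq:second} holds everywhere outside $Z$ and
$f=0$ on $Z$.

Let $x\notin Z_k$ and $u=|x-x'|\le r_k^8$. We compare \eqref{eq:second} at $x$
and at $x'$. By \eqref{eq:lip}, both kernels are at most $Cr_k^{-1}z^{-1/4}$ in
absolute value. So the points with $|s-x|\le u^{1/3}$ contribute at most
$Cu^{1/4}/r_k$. For the other points we use
\[
|\partial_z\mathcal R|+|\partial_c\mathcal R|\le Cz^{-9/4}
\qquad(0<z\le1,\ |c|\le\tfrac14).
\]
They contribute at most $C(u/r_k)u^{-3/4}$. Hence
\begin{equation}\label{eq:holder}
|f(x)-f(x')|\le Cu^{1/4}/r_k\le Cu^{1/8}.
\end{equation}
In particular, $f$ is continuous outside $Z$, so \eqref{eq:decay} holds
everywhere on $Z_k$.

Put $\hat f=(b-a)^{-\gamma}f$. By \eqref{eq:lip}, this function also satisfies
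\eqref{eq:decay} and \eqref{eq:holder}. Given $x,x'$ with
$0<u=|x-x'|\le r_1^8$, choose $k\ge1$ with $r_{k+1}^8<u\le r_k^8$. Then
\[
\ln(1/u)\le8(\ell_0+\dots+\ell_k)\le8\ell_{k+1}.
\]
Use \eqref{eq:decay} if both points lie in $Z_k$, and \eqref{eq:holder}
otherwise. Since $h(\ell)=o(\ell)$, in both cases
\[
|\hat f(x)-\hat f(x')|\le Ce^{-h(\ln(1/u))}=C\,\omega\bigl((b-a)u\bigr).
\]
For larger $u$ this follows from the boundedness of $\hat f$.

Finally, with $x=(b-t)/(b-a)$, put $\beta(t)=\beta_2+\gamma(x)$ and
$g(t)=\hat f(x)/C$. Then $g$ has modulus $\omega$, and by a shift
\[
\RI{\beta(\cdot)}g(t)=C^{-1}(b-a)^{\beta_2}K_{\gamma+\beta_2-1}f(x)=0 .
\qedhere
\]
\end{proof}

\subsection{The criterion and the Euler--Lagrange equation}\label{sub:var}

The two preceding subsections give a necessary and sufficient condition. It is
the same for integrals and for Caputo derivatives, and it does not depend on
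$n$.

\begin{thm}\label{thm:crit}
Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(0+)=0$. The
following statements are equivalent.
\begin{enumerate}
\item[(i)] Condition \eqref{eq:log} holds.
\item[(ii)] For every measurable $\beta:[a,b]\to(\frac1n,1)$, every
$g\in L_1[a,b]$ that satisfies $\omega_1(g,r)=O(\omega(r))$ and \eqref{eq:orth}
vanishes almost everywhere.
\item[(iii)] For every continuous $\beta:[a,b]\to(\frac1n,1)$, every $g$ with
uniform modulus $\omega$ that satisfies \eqref{eq:orth} vanishes.
\item[(iv)] For every continuous $\alpha:[a,b]\to(0,1-\frac1n)$, every $g$ with
uniform modulus $\omega$ that satisfies
$\int_a^bg\,\CD{\alpha(\cdot)}\eta\,dt=0$ for all $\eta\in C_c^\infty(a,b)$
vanishes.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem~\ref{thm:fund} shows that (i) implies (ii), and (ii) contains (iii).
Theorem~\ref{thm:counter} and \eqref{eq:ibp} show that (iii) implies (i). Put
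$\beta=1-\alpha$. By \eqref{eq:ibp}, the orthogonality condition in (iv) says
that $\RI{\beta(\cdot)}g$ is constant. This function is continuous and vanishes
at $b$, so the condition is equivalent to \eqref{eq:orth}. Hence (iii) and (iv)
are equivalent.
\end{proof}

We return to the problem of extremizing
\begin{equation}\label{eq:J}
\mathcal J[y(\cdot)]=\int_a^bF\bigl(t,\LI{\beta(\cdot)}y(t)\bigr)\,dt,
\qquad y(a)=y_a,\quad y(b)=y_b,
\end{equation}
over $y\in C^1[a,b]$, where $F\in C^1([a,b]\times\mathbb R)$ and
$\frac1n<\beta(t)<1$.

\begin{thm}\label{thm:EL}
Let $y$ be a solution to problem \eqref{eq:J}, and let $g$ be as in
\eqref{eq:EL}. If $\omega_1(g,\cdot)$ satisfies \eqref{eq:log}, then
\begin{equation}\label{eq:point}
\partial_2F\bigl(t,\LI{\beta(\cdot)}y(t)\bigr)=0
\quad\text{for almost all }t\in[a,b].
\end{equation}
This is the case whenever $\partial_2F$ is locally H\"older continuous and
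$\beta$ has bounded variation.
\end{thm}

\begin{proof}
The vanishing of the first variation is \eqref{eq:orth}, so
Theorem~\ref{thm:fund} gives \eqref{eq:point}. For the last statement, note that
$(t,c)\mapsto\LI{c}y(t)$ is H\"older continuous on $[a,b]\times[\frac1n,1]$.
Hence
\[
|g(t+u)-g(t)|\le C\bigl(u+|\beta(t+u)-\beta(t)|\bigr)^p
\]
for some $p\in(0,1]$. Since $\omega_1(\beta,r)=O(r)$, Jensen's inequality gives
$\omega_1(g,r)=O(r^p)$.
\end{proof}


\section{Illustrative examples}\label{sec:ex}

Let $\omega$ be any modulus for which \eqref{eq:log} fails. Let $\beta$ and $g$
be given by Theorem~\ref{thm:counter}, with $\frac1n<\beta_1<\beta_2<1$. By
\eqref{eq:ibp},
\begin{equation}\label{eq:nullLag}
\int_a^bg(t)\,\LI{\beta(\cdot)}f(t)\,dt=0\quad\text{for all }f\in L_1[a,b].
\end{equation}

\begin{ex}
Extend $g$ to $\mathbb R$ by its values at the endpoints, and let $\omega_g$ be
its uniform modulus of continuity. The Lagrangian
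\[
F(t,z)=\int_t^{t+z}g(s)\,ds+\int_0^{|z|}\omega_g(s)\,ds
\]
is of class $C^1$ and satisfies $F(t,z)\ge g(t)z$. Consider problem
\eqref{eq:J} with $y_a=y_b=0$. By \eqref{eq:nullLag},
$\mathcal J[y(\cdot)]\ge0=\mathcal J[0]$, so $y=0$ is a global minimizer. It
satisfies the hypotheses of \cite[Theorem~3.5]{OMT} and the Euler--Lagrange
equation \eqref{eq:EL}. However, $\partial_2F(t,0)=g(t)$ has modulus $\omega$
and is not identically zero. So \eqref{eq:EL} cannot be improved to
\eqref{eq:point} under any modulus that violates \eqref{eq:log}.
\end{ex}

The second example concerns the Caputo derivative of the continuous order
$\alpha=1-\beta$.

\begin{ex}
Choose a polynomial $P$ with $\int_a^bgP\,dt\ne0$, and consider the problem
\[
\mathcal J[y(\cdot)]=\int_a^b\bigl(\CD{\alpha(\cdot)}y(t)-P(t)\bigr)^2\,dt
\longrightarrow\min
\]
over all $y\in AC[a,b]$. For any constant order the minimum is $0$, and it is
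attained at $y=\LI{\alpha}P$. For our order, \eqref{eq:nullLag} with $f=y'$ and
the Cauchy--Schwarz inequality give
\[
\mathcal J[y(\cdot)]\ge\frac{\bigl(\int_a^bgP\,dt\bigr)^2}{\int_a^bg^2\,dt}>0 .
\]
Thus the equation $\CD{\alpha(\cdot)}y=P$ has no absolutely continuous solution,
and it cannot even be solved approximately in $L_2[a,b]$.
\end{ex}


\end{document}
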